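\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\def\E{\mathrm{E}}
\def\Pr{\mathrm{P}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}

\title{Sharp Mixing Rates for High-Dimensional Linear Errors\\ with Smooth Heavy-Tailed Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in large factor models often presumes that the $N$-dimensional error process is strongly mixing at a rate free of $N$. We study how the rate depends on $N$ for linear processes whose i.i.d.\ innovations have tails of order at most $x^{-q}$, $q>2$, and a log-density with bounded second derivative. The main inequality bounds the strong mixing coefficient between any two families of linear forms by an operator norm plus a term that counts very large shocks. It applies to summable matrix filters, causal or not, with a nonsingular transfer function. Under exact power tails it is sharp in two basic models. For a causal invertible scalar filter with coefficients $b_k\sim ck^{-a}$, $a>1$, and a nonsingular cross-sectional covariance, the coefficient at a large lag $n$ has order
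\[
n^{1-a}+\min\{1,\ Nn^{1-q(a-1/2)}(\log n)^{-q/2}\}
\]
uniformly in $N$, and we identify its limiting profile with the exact constant. For first-order vector autoregressions with a given contraction bound, the worst-case coefficient has a cutoff at an explicit lag of order $\log N$. We apply the upper bound to block statistics in conditional factor models.
\end{abstract}

\section{Introduction}

Since Gibbons, Ross and Shanken (1989), a factor pricing model has been judged by a joint test of its alphas. Fan, Liao and Yao (2015) and Pesaran and Yamagata (2024) made such tests feasible for a large number $N$ of assets. Ma, Lan, Su and Tsai (2020) let the coefficients move over time, and Ma, Feng, Wang and Bao (2024) let the errors be serially dependent. Feng, Ma and Wang (2026) combined these features, with errors that follow a linear process and innovations that have finitely many moments.

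Their central limit argument cuts the sample into blocks and treats distant blocks as independent. For this purpose they take from Pham and Tran (1985) that the errors are strongly mixing at the rate of the tail sum of the filter. Because $N$ grows with the sample size, one needs to know how that rate depends on $N$. The same question arises wherever mixing is assumed in high dimension, as in the central limit theorems of Chang, Chen and Wu (2024) or the heavy-tailed autoregressions of Wang and Tsay (2023). How far apart must two stretches of a large heavy-tailed panel be before all events in one are nearly independent of all events in the other?

The classical criteria of Gorodetskii (1977), Withers (1981) and Pham and Tran (1985) concern a fixed dimension and work through total variation. Han and Wu (2019) showed that the corresponding coefficient, $\beta$, deteriorates with the dimension even for independent Gaussian autoregressions. They singled out the Gaussian $\alpha$- and $\rho$-coefficients as the tractable exception, owing to the theorem of Kolmogorov and Rozanov (1960). Beyond that case, Peyre (2010) developed tensorization bounds for maximal correlation, and Yin (2019) approached $\rho$-mixing through mean-square contingency. Klartag and Ordentlich (2024) bounded the maximal correlation across a Gaussian channel by the Poincar\'e constant of the input. A Poincar\'e inequality forces exponential tails, however, and moment conditions alone allow this maximal correlation to equal one (Polyanskiy and Wu, 2016). We know of no earlier result that gives the dependence of the strong mixing coefficient on $N$ under polynomial tails.

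This paper makes three contributions, all for i.i.d.\ innovations with a smooth density and tail index $q>2$. First, we prove an inequality for the strong mixing coefficient between two arbitrary families of linear forms. Like the inequality of Fuk and Nagaev (1971) for sums, it has a Gaussian term and a large-shock term. Its constant is free of the dimension, and it requires neither causality nor a cross-sectional structure. Second, for the error model of Feng, Ma and Wang (2026) with an invertible power-law filter and exact power tails, we obtain the order of the coefficient uniformly in $N$, together with its limiting profile. The profile is governed by a Poisson number of past shocks that are large enough to be recovered from the future. Third, under the same tails, we locate the worst-case mixing lag of contractive vector autoregressions up to a bounded window.

The proof of the inequality uses a resolvent representation of covariances, in the tradition of Helffer and Sj\"ostrand (1994). The usual diffusion has no spectral gap under heavy tails, so we add to it the resampling generator of Efron and Stein (1981). The new step is to rewrite the resampling part as a single divergence, which is then controlled by an operator norm. The profile combines the one-large-jump principle with the $\sqrt{2\log N}$ threshold for very sparse signals (Donoho and Jin, 2004).

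Section~\ref{sec:model} sets out the model and the dependence measures, and Section~\ref{sec:main} states the results. Section~\ref{sec:app} returns to the factor model, Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

\section{Model and dependence measures}\label{sec:model}

The conditional factor model is $R_{it}=\alpha_i(t/T)+\beta_i(t/T)^\top f_t+e_{it}$, for $i\le N$ and $t\le T$. Its error vector follows
\begin{equation}\label{eq:sep}
e_t=\Sigma^{1/2}\sum_{k\ge0}b_kz_{t-k},
\end{equation}
where the entries of the vectors $z_t\in\mathbb R^N$ are independent copies of a variable $z$. We also consider general $N\times N$ filters,
\begin{equation}\label{eq:gen}
e_t=\sum_{k\in\mathbb Z}A_kz_{t-k}.
\end{equation}
We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\|\cdot\|$ for the operator norm.

\subsection{Mixing coefficients}

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
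\[
\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\,F\in\mathcal B}|\Pr(E\cap F)-\Pr(E)\Pr(F)|\in[0,1/4].
\]
Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between the joint law and the product of its marginals. Let $\rho(\mathcal A,\mathcal B)$ be the maximal correlation, so that $\alpha\le\rho$. The coefficients between $\sigma(e_t:t\le0)$ and $\sigma(e_t:t\ge n)$ are denoted by $\alpha_e(n)$ and $\beta_e(n)$.

We use the following facts (Bradley, 2005, Theorem 5.1; the second is due to Cs\'aki and Fischer). If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then
\begin{equation}\label{eq:tensor}
\alpha\Bigl(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Bigr)\le\sum_i\alpha(\mathcal A_i,\mathcal B_i),\qquad
\rho\Bigl(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Bigr)=\sup_i\rho(\mathcal A_i,\mathcal B_i).
\end{equation}

\subsection{Families of linear forms}

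Let $\mathbf z=(z_\nu)_{\nu\in I}$ be countably many independent copies of $z$. For a subspace $\mathcal U\subset\ell^2(I)$, put $\mathcal F_{\mathcal U}=\sigma(\langle u,\mathbf z\rangle:u\in\mathcal U)$. Given two subspaces $\mathcal U,\mathcal V$ and a set $S\subset I$, define
\[
r=\sup_u|u_{S^c}|+\sup_v|v_S|,\qquad
r_\nu=\begin{cases}\sup_v|v_\nu|,&\nu\in S,\\ \sup_u|u_\nu|,&\nu\notin S,\end{cases}
\]
where $u$ and $v$ range over the unit balls of $\mathcal U$ and $\mathcal V$. One should think of the innovations in $S$ as belonging to $\mathcal U$ and of the others as belonging to $\mathcal V$. Then $r$ is a sum of two canonical correlations, and $r_\nu$ is the multiple correlation of $z_\nu$ with the opposite family.

\section{Theoretical Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Smooth density]\label{ass:smooth}
The variable $z$ has mean zero, variance one and density $p=e^{-V}$, where $V\in C^2(\mathbb R)$ and $|V''|\le K$ for some $K\ge1$.
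\end{assumption}

\begin{assumption}[Tail bound]\label{ass:tail}
For some $q>2$, $\Pr(|z|>x)\le Kx^{-q}$ for all $x>0$.
\end{assumption}

\begin{assumption}[Exact power tails]\label{ass:exact}
As $x\to\infty$, $\Pr(|z|>x)\sim c_zx^{-q}$ with $c_z>0$.
\end{assumption}

\begin{assumption}[Power-law filter]\label{ass:filter}
The errors follow \eqref{eq:sep} with $\Sigma$ nonsingular. The filter does not depend on $N$, and $b_k\sim c_bk^{-a}$ with $a>1$ and $c_b\ne0$. The function $b(\zeta)=\sum_kb_k\zeta^k$ has no zero in $|\zeta|\le1$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:tail} follows from a finite $q$th moment. A standardized Student variable with $q>2$ degrees of freedom satisfies Assumptions~\ref{ass:smooth}--\ref{ass:exact}. Some regularity of the innovation law is unavoidable, since an autoregression with Bernoulli innovations need not be strongly mixing (Andrews, 1984). Theorems~\ref{thm:main} and~\ref{thm:linear} use only the first two assumptions.
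\end{remark}

\subsection{Upper bounds}

Put $\omega(x)=x^q\{\log(e+1/x)\}^{-q/2}$ for $x>0$, and $\omega(0)=0$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:tail} there is a constant $C$, depending only on $K$ and $q$, such that for all $I$, $\mathcal U$, $\mathcal V$ and $S$,
\[
\alpha(\mathcal F_{\mathcal U},\mathcal F_{\mathcal V})\le C\Bigl\{r+\sum_{\nu\in I}\omega(r_\nu)\Bigr\}.
\]
\end{theorem}

For Gaussian innovations the first term suffices, by Kolmogorov and Rozanov (1960). The second term bounds, up to a constant, the expected number of innovations whose effect $r_\nu|z_\nu|$ on the opposite family exceeds $\{\log(e+1/r_\nu)\}^{1/2}$.

\begin{theorem}\label{thm:linear}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:tail} hold, and let $e_t$ follow \eqref{eq:gen} with $\sum_k\|A_k\|<\infty$. Suppose that the singular values of $\sum_kA_ke^{\mathrm ik\theta}$ are at least $\sigma>0$ for every $\theta$. Put $\Delta_j(m)=\sigma^{-1}(\sum_{|k|\ge m}\|A_k\|^j)^{1/j}$ for $j=1,2$. Then, for all $n,N\ge1$,
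\[
\alpha_e(n)\le C\Bigl\{\Delta_1(n/2)+N\sum_{m\ge n/2}\omega\bigl(\Delta_2(m)\bigr)\Bigr\},
\]
where $C$ depends only on $K$ and $q$. If $A_k=0$ for $k<0$, then $n/2$ may be replaced by $n$.
\end{theorem}

Thus the dimension multiplies only the $q$th power of the tail of the filter. We next show that both terms are needed, including the logarithm in $\omega$.

\subsection{Exact rates}

Let $J=\E V'(z)^2$ be the Fisher information of $z$, and define
\begin{equation}\label{eq:pn}
\gamma=q\Bigl(a-\frac12\Bigr)-1,\qquad
p_n=\frac{c_z}{\gamma}\Bigl\{\frac{Jc_b^2}{2\gamma(2a-1)b(1)^2}\Bigr\}^{q/2}n^{-\gamma}(\log n)^{-q/2}.
\end{equation}

\begin{theorem}\label{thm:order}
Under Assumptions~\ref{ass:smooth}--\ref{ass:filter} there is an $n_0$ such that, uniformly in $n\ge n_0$ and $N\ge1$,
\[
\alpha_e(n)\asymp n^{1-a}+\min\{1,Np_n\},\qquad
\beta_e(n)\asymp\min\{1,N^{1/2}n^{1-a}\}.
\]
\end{theorem}

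As $N\to\infty$, past and future therefore become independent in the $\alpha$ sense exactly when $n\gg(N/\log^{q/2}N)^{1/\gamma}$. The statement about $\beta$ is elementary and is included for comparison. It requires $n\gg N^{1/(2a-2)}$, a polynomially longer lag because $\gamma>2a-2$. No bound that passes through $\beta$ can give the rate for $\alpha$.

\begin{theorem}\label{thm:profile}
Let $\Psi(\mu)=e^{-\mu}(1-e^{-\mu})$ for $0\le\mu\le\log2$, and $\Psi(\mu)=1/4$ for $\mu>\log2$. Under Assumptions~\ref{ass:smooth}--\ref{ass:filter},
\[
\sup_{N\ge1}\,\bigl|\alpha_e(n)-\Psi(Np_n)\bigr|\to0\qquad\text{as }n\to\infty .
\]
\end{theorem}

In the proof, $Np_n$ is the asymptotic mean number of past shocks that can be recovered from the future. When it is bounded, the past and the future are asymptotically independent given that no such shock occurred. The Fisher information enters because recovery uses the score of the innovation density.

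The last theorem concerns processes that do not split into independent coordinates.

\begin{theorem}\label{thm:var}
Let Assumptions~\ref{ass:smooth}--\ref{ass:exact} hold and fix $\varrho\in(0,1)$. Let $\bar\alpha_N(n)$ be the supremum of $\alpha_e(n)$ over stationary processes $e_t=Ae_{t-1}+z_t$ in $\mathbb R^N$ with $\|A\|\le\varrho$, and put
\[
n_N=\frac{\log N-(q/2)\log\log N}{q\log(1/\varrho)}.
\]
Let $N\to\infty$ and $n=n(N)\ge1$. Then $\bar\alpha_N(n)\to1/4$ if $n-n_N\to-\infty$, and $\bar\alpha_N(n)\to0$ if $n-n_N\to\infty$.
\end{theorem}

\section{Application to the Factor Model}\label{sec:app}

\begin{corollary}\label{cor:factor}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:tail} hold. Let $e_t$ follow \eqref{eq:sep} with arbitrary $\Sigma$ and a fixed filter such that $b_k=O(k^{-a})$, $a>1$, and $b$ has no zero on the unit circle. Let $\{f_t\}$ be a fixed strictly stationary process, independent of the errors, with strong mixing coefficients $\alpha_f(n)\to0$. Then, for $n\ge2$, the strong mixing coefficient of $\{(f_t,e_t)\}$ is at most
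\[
\alpha_f(n)+C\{n^{1-a}+Nn^{-\gamma}(\log n)^{-q/2}\}.
\]
Moreover, let $\widehat F$ be the empirical distribution function of any real statistic of $\ell$ consecutive pairs $(f_t,e_t)$, taken over the $T-\ell+1$ blocks. If $\ell=o(T)$ and $N=o(T^\gamma\log^{q/2}T)$, then $\sup_x\var\{\widehat F(x)\}\to0$.
\end{corollary}

The second assertion is the variance step in the subsampling theory of Politis and Romano (1994). It shows that $\widehat F$ estimates the law of the statistic at sample size $\ell$, whether the statistic is a sum, a maximum or a combination of the two.

The first assertion also covers the population projected score of Feng, Ma and Wang (2026), which is a function of $(t,f_t,e_t)$. Their decay and moment conditions allow $a=5$ and $q=8$, so that $\gamma=35$. With our density and spectral conditions added, $\alpha_e(n)=O(n^{-4})$ for all $n\ge N^{1/31}$. Some restriction on the lag is necessary: for Student innovations with nine degrees of freedom and an invertible filter with $b_k\sim k^{-6}$, Theorem~\ref{thm:profile} gives $\sup_N\alpha_e(n)\to1/4$. These conclusions concern the mixing step of their argument and do not contradict their limit theorems.

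\section{Discussion}\label{sec:disc}

In the models of Theorems~\ref{thm:order}--\ref{thm:var}, ordinary fluctuations lose their dependence at a rate free of the number of assets. The dimension matters because a larger panel contains larger shocks, and these stay visible for longer.

Several questions remain. We have shown that the large-shock term is attained by power-law filters and by worst-case autoregressions, and we do not claim that every filter attains it. The independence of the innovations excludes conditional heteroskedasticity in the errors. The case $q\le2$ and long-memory filters also lie outside the exact results.

\section{Appendix}\label{sec:proofs}

\subsection{Auxiliary lemmas}

Write $s=V'$, applied coordinatewise to vectors. The symbol $p$ also denotes the density of a finite vector of independent copies of $z$.

\begin{lemma}[Score bounds]\label{lem:score}
Let Assumption~\ref{ass:smooth} hold.
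\begin{enumerate}
\item[(i)] $\E e^{\lambda s(z)}\le e^{K\lambda^2/2}$ for all real $\lambda$. In particular $\E s(z)=0$ and $0<J\le K$.
\item[(ii)] $\E s(z+y)=Jy+O(y^2)$ and $\E\{V(z+y)-V(z)\}=Jy^2/2+O(|y|^3)$. The latter expectation never exceeds $Ky^2/2$.
\item[(iii)] Let $w$ be a finite vector of independent copies of $z$, let $g$ be smooth with $|g|\le1$, and let $\xi$ be a compactly supported $C^1$ vector field. Then
\[
|\E\langle\nabla g(w),\xi(w)\rangle|^2\le\E\|\nabla\xi(w)\|_F^2+K\E|\xi(w)|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula gives $p(w-\lambda)\ge p(w)e^{\lambda s(w)-K\lambda^2/2}$, and integration yields (i).

The derivative of $\E s(z+y)$ is $\int V''(w)p(w-y)\,dw$. It is bounded by $K$ and is Lipschitz in $y$ with constant $K\int|p'|$. At $y=0$ it equals $J$, by integration by parts. Integrating once and twice proves (ii).

For (iii), put $D\xi=\langle s,\xi\rangle-\operatorname{div}\xi$, so that $\E\langle\nabla g,\xi\rangle=\E(g\,D\xi)$. For smooth $\xi$ we have $\partial_i(D\xi)=D(\partial_i\xi)+V''(w_i)\xi_i$. Hence
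\[
\E(D\xi)^2=\E\langle\nabla D\xi,\xi\rangle=\E\sum_{i,j}\partial_i\xi_j\,\partial_j\xi_i+\E\sum_iV''(w_i)\xi_i^2 .
\]
The Cauchy--Schwarz inequality gives the claim, and mollification extends it to $C^1$ fields.
\end{proof}

For the next lemma, let $x$ and $w$ be independent finite vectors of independent copies of $z$. Let $\E_\nu$ denote integration over $x_\nu$. On functions of $x$, consider the closed form
\[
\mathcal E(\varphi,\varphi)=\sum_\nu\E\bigl\{(\partial_\nu\varphi)^2+(\varphi-\E_\nu\varphi)^2\bigr\}.
\]
Its domain is the weighted Sobolev space $H^1(p)$, in which $C_c^\infty$ is dense. Let $L_1$ be the associated self-adjoint operator, and define $L_2$ in the same way on functions of $w$. Each operator annihilates constants. By the Efron--Stein inequality, $\var(\varphi)\le\sum_\nu\E(\varphi-\E_\nu\varphi)^2$, each is at least one on centered functions.

On functions of $(x,w)$ the two operators act on different tensor factors. They therefore have a joint spectral resolution, and $L=L_1+L_2$ is invertible on centered functions.

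\begin{lemma}[Main estimate]\label{lem:key}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:tail} there are $\kappa\in(0,1]$ and $C$, depending only on $K$ and $q$, with the following property. Let $H$ be a matrix with columns $h_\nu$, where $|h_\nu|\le\epsilon_\nu$ and $\epsilon_\nu\in(0,1]$. Put
\[
\Lambda_\nu=\log(e/\epsilon_\nu),\qquad R_\nu=\kappa\Lambda_\nu^{1/2}/\epsilon_\nu ,
\]
and let $\tau(x)=(\tau_\nu(x_\nu))_\nu$, where $\tau_\nu$ is the projection onto $[-R_\nu,R_\nu]$. Let $g(x,w)=G(w+H\tau(x))$, where $G$ is smooth, $|G|\le1$ and $\nabla G$ is bounded. Then, for every centered $f=f(x,w)$ with $\E f^2\le1$,
\[
|\E(g\,L_1L^{-1}f)|\le C\Bigl(\|H\|+\sum_\nu\epsilon_\nu^{q+1}\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to smooth functions.} Put $\mathcal N(\varphi)=\|L_1^{1/2}(1+L_2)^{1/2}\varphi\|_{L^2}$. On centered functions the joint spectrum consists of pairs $(\lambda_1,\lambda_2)\ne(0,0)$ with $\lambda_j\in\{0\}\cup[1,\infty)$. For such pairs,
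\[
\lambda_1(1+\lambda_2)\le(\lambda_1+\lambda_2)^2,\qquad(1+\lambda_1)(1+\lambda_2)\le4(\lambda_1+\lambda_2)^2 .
\]
Thus $\varphi=L^{-1}f$ satisfies $\mathcal N(\varphi)\le1$ and lies in the Hilbert tensor product of the two Sobolev spaces. Since $g$ is bounded and Lipschitz, $\E(gL_1\varphi)=I_1+I_2$, where
\[
I_1=\sum_\nu\E(\partial_\nu g\,\partial_\nu\varphi),\qquad
I_2=\sum_\nu\E\{(g-\E_\nu g)(\varphi-\E_\nu\varphi)\}.
\]
Both terms are continuous in $\varphi$ on that tensor product. It is therefore enough to prove
\begin{equation}\label{eq:goal}
|I_1|+|I_2|\le C\Bigl(\|H\|+\sum_\nu\epsilon_\nu^{q+1}\Bigr)\mathcal N(\varphi)
\end{equation}
when $\varphi$ is a finite sum of products of $C_c^\infty$ functions of $x$ and of $w$.

For a function $\xi$ of $w$, write $\|\xi\|_*^2=\E_w(\xi^2+|\nabla_w\xi|^2)$. The form of $1+L_2$ dominates $\|\cdot\|_*^2$, so
\begin{equation}\label{eq:N}
\sum_\nu\E\bigl(\|\partial_\nu\varphi\|_*^2+\|\varphi-\E_\nu\varphi\|_*^2\bigr)\le\mathcal N(\varphi)^2 .
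\end{equation}
If $\zeta=(\zeta_\nu(x,w))_\nu$ is $C^1$ and compactly supported in $w$, then Lemma~\ref{lem:score}(iii), applied for fixed $x$ to the field $H\zeta$, gives
\begin{equation}\label{eq:div}
|\E\langle\nabla_wg,H\zeta\rangle|\le K^{1/2}\|H\|\Bigl(\sum_\nu\E\|\zeta_\nu\|_*^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 2: the diffusion part.} We have $\partial_\nu g=\tau_\nu'(x_\nu)\langle h_\nu,\nabla_wg\rangle$ almost everywhere. Taking $\zeta_\nu=\tau_\nu'(x_\nu)\partial_\nu\varphi$ in \eqref{eq:div} yields $|I_1|\le K^{1/2}\|H\|\mathcal N(\varphi)$.

\emph{Step 3: symmetrization and a cutoff.} Let $x^{(\nu)}$ be $x$ with $x_\nu$ replaced by an independent copy $x_\nu'$. Put
\[
t_\nu=\tau_\nu(x_\nu')-\tau_\nu(x_\nu),\qquad
\psi_\nu=\{\varphi(x^{(\nu)},w)-\varphi(x,w)\}\mathbf 1\{|x_\nu|<|x_\nu'|\}.
\]
Since $x_\nu$ and $x_\nu'$ are exchangeable,
\[
I_2=\sum_\nu\E\bigl[\{g(x,w+t_\nu h_\nu)-g(x,w)\}\psi_\nu\bigr],\qquad
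\E\|\psi_\nu\|_*^2=\E\|\varphi-\E_\nu\varphi\|_*^2 .
\]
Wherever $\psi_\nu\ne0$ we have $|t_\nu|\le2y_\nu$, with $y_\nu=\min(|x_\nu'|,R_\nu)$. The point of the symmetrization is that this bound does not involve $x$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. With $C_0=2\{K(q+1)\}^{1/2}$, set
\[
\chi_\nu(w)=\chi\Bigl(\frac{\langle h_\nu,s(w)\rangle}{C_0\epsilon_\nu\Lambda_\nu^{1/2}}\Bigr).
\]
Then $|\nabla\chi_\nu|\le C$. By Lemma~\ref{lem:score}(i), $\Pr(\chi_\nu\ne1)\le2e^{-(2q+2)\Lambda_\nu}\le\epsilon_\nu^{2q+2}$. By the Cauchy--Schwarz inequality and \eqref{eq:N}, replacing every $\psi_\nu$ by $\psi_\nu\chi_\nu$ changes $I_2$ by at most $2\mathcal N(\varphi)\sum_\nu\epsilon_\nu^{q+1}$. Call the modified sum $I_2'$.

\emph{Step 4: the resampling part as a divergence.} Define
\[
T_{\nu,\theta}\xi(w)=\xi(w-\theta h_\nu)\,p(w-\theta h_\nu)/p(w).
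\]
Write the increment of $g$ as $\int_0^{t_\nu}\langle h_\nu,\nabla_wg(x,w+\theta h_\nu)\rangle\,d\theta$ and translate $w$. This gives
\[
I_2'=\E\langle\nabla_wg,H\zeta\rangle,\qquad
\zeta_\nu=\E'\int_0^{t_\nu}T_{\nu,\theta}(\psi_\nu\chi_\nu)\,d\theta ,
\]
where $\E'$ integrates over $x_\nu'$. Each $\zeta_\nu$ is $C^1$ and compactly supported in $w$, because $t_\nu$ is bounded.

Drop the index $\nu$ for a moment. A change of variables and a differentiation show that
\[
\E_w(T_\theta\xi)^2=\E_w\Bigl\{\xi^2\frac{p(w)}{p(w+\theta h)}\Bigr\},\qquad
\nabla T_\theta\xi=T_\theta\nabla\xi+\{s(w)-s(w-\theta h)\}T_\theta\xi .
\]
Here $|s(w)-s(w-\theta h)|\le K|\theta|\epsilon$. On the support of the cutoff,
\[
p(w)/p(w+\theta h)\le\exp\bigl(2C_0|\theta|\epsilon\Lambda^{1/2}+K\theta^2\epsilon^2/2\bigr).
\]
For $|\theta|\le2y$ we have $\theta^2\epsilon^2\le4y\epsilon\Lambda^{1/2}$, since $y\epsilon\le\kappa\Lambda^{1/2}$. Consequently
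\begin{equation}\label{eq:shift}
\|T_\theta(\psi\chi)\|_*^2\le C\exp\bigl(C_1y\epsilon\Lambda^{1/2}\bigr)\|\psi\|_*^2,
\end{equation}
where $C_1$ depends on $K$ and $q$ but not on $\kappa$.

Choose $\kappa=\min\{1,(q-2)/(4C_1)\}$. If $y\epsilon\Lambda^{1/2}\le1$, the exponential in \eqref{eq:shift} is bounded. Otherwise $|x'|\ge\epsilon^{-1/2}$, because $\epsilon\Lambda\le1$. The exponential is then at most $(e/\epsilon)^{C_1\kappa}\le(e|x'|^2)^{C_1\kappa}$. In both cases it is at most $C(1+|x'|)^{(q-2)/2}$. The Minkowski and Cauchy--Schwarz inequalities now give
\[
\|\zeta_\nu\|_*^2\le C\,\E(1+|z|)^{(q+2)/2}\;\E'\|\psi_\nu\|_*^2 .
\]
The moment is finite because $(q+2)/2<q$. By \eqref{eq:N} and \eqref{eq:div}, $|I_2'|\le C\|H\|\mathcal N(\varphi)$. This proves \eqref{eq:goal}.
\end{proof}

The remaining lemmas assume Assumptions~\ref{ass:smooth}--\ref{ass:filter}. They concern one coordinate $U_t=\sum_kb_kz_{t-k}$ of $\Sigma^{-1/2}e_t$, so that $z_t$ is scalar. By stationarity we may take $t\le-n$ as the past and $t\ge0$ as the future. Put
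\[
w=(z_t)_{t\ge0},\qquad x_m=z_{-m}\ \ (m\ge1),\qquad X=(x_m)_{m\ge n}.
\]

Write $1/b(\zeta)=\sum_{j\ge0}\pi_j\zeta^j$. An invertible operator on $\ell^2(\mathbb Z)$ with entries $O\{(1+|j-k|)^{-a}\}$, $a>1$, has an inverse with the same decay (Jaffard, 1990). Hence $\pi_j=O(j^{-a})$. The past of $U$ generates $\sigma(X)$. Its future generates $\sigma(Y)$, where $Y_t=\sum_{j=0}^t\pi_jU_{t-j}$ for $t\ge0$. Explicitly,
\[
Y=w+\sum_{m\ge1}x_mh_m,\qquad h_m(t)=\sum_{j=0}^t\pi_jb_{m+t-j}.
\]
We have $|h_m(t)|\le C(m+t)^{-a}$. Dominated convergence gives, as $m\to\infty$ and for $v>0$,
\begin{equation}\label{eq:foot}
m^ah_m(\lfloor mv\rfloor)\to\frac{c_b}{b(1)}(1+v)^{-a},\qquad
|h_m|^2\sim\frac{c_b^2\,m^{1-2a}}{(2a-1)b(1)^2}.
\end{equation}
Define
\[
y_n=(2\gamma\log n)^{1/2},\qquad\xi_m=J^{1/2}|x_m||h_m|,\qquad\mathsf A_n=\Bigl\{\max_{m\ge n}\xi_m>y_n\Bigr\}.
\]
By \eqref{eq:foot} and Assumption~\ref{ass:exact}, $\sum_{m\ge n}\Pr(\xi_m>cy_n)\sim c^{-q}p_n$ for each $c>0$. In particular $\Pr(\mathsf A_n)\sim p_n$.

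Finally, put $d_m=(m+n)^{1/2-a}$, and let $M$ be the index $m\ge1$ that maximizes $|x_m|d_m$. Note that $\sum_md_m^q\le Cn^{-\gamma}$ and $\sum_md_m^2\le Cn^{2-2a}$.

\begin{lemma}[One large shock]\label{lem:one}
There is an $\eta>0$ with the following property. If $g_m\in\ell^2$ are deterministic and $|g_m|\le Cd_m$, then outside an event of probability $o(p_n)$,
\[
\max_{m\ne M}|x_m|d_m\le n^{-\eta},\qquad\Bigl|\sum_{m\ne M}x_mg_m\Bigr|\le n^{-\eta}.
\]
\end{lemma}

\begin{proof}
Take $4q\eta<\gamma$ and $2\eta\le a-1$. The probability that two indices satisfy $|x_m|d_m>n^{-2\eta}$ is $O(n^{4q\eta-2\gamma})=o(p_n)$. Outside this event, the sum over $m\ne M$ is within $Cn^{-2\eta}$ of
\[
W=\sum_mx_mg_m\mathbf 1\{|x_m|d_m\le n^{-2\eta}\}.
\]
Since $\E x_m=0$, we have $|\E W|\le Cn^{2\eta}\sum_md_m^2\le Cn^{-2\eta}$. Rosenthal's inequality in Hilbert space gives, for each $k\ge2$,
\[
\E|W-\E W|^k\le C_k\{n^{(1-a)k}+n^{-2\eta(k-2)}n^{2-2a}\}\le2C_kn^{-2\eta k}.
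\]
Markov's inequality with large $k$ finishes the proof.
\end{proof}

\begin{lemma}[Recovery above the threshold]\label{lem:recover}
There are events $\mathsf B_n\in\sigma(Y)$ such that $\Pr(\mathsf A_n\triangle\mathsf B_n)=o(p_n)$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$; constants may depend on it. Let $I_j=[j\delta n,(j+1)\delta n)\cap\mathbb Z$ for $1\le j\le\delta^{-2}$. For a sequence $y$, define vectors of fixed dimension by
\[
\Theta_j(y)=\frac{1}{y_n(J|I_j|)^{1/2}}\sum_{t\in I_j}s(w_t+y(t)),\qquad
Z_j=\frac{J^{1/2}x_M}{y_n|I_j|^{1/2}}\sum_{t\in I_j}h_M(t).
\]
The vector $\Theta=\Theta(Y-w)$ is a function of $Y$.

\emph{Step 1: an expansion.} For each $\epsilon>0$ we claim that
\begin{equation}\label{eq:expand}
\Pr\{|\Theta-\Theta(0)-Z|>\epsilon\}=o(p_n).
\end{equation}
Let $g_m$ be the restriction of $h_m$ to $\bigcup_jI_j$, so that $|g_m|\le Cd_m$. The map $y\mapsto\Theta(y)$ is $C/y_n$-Lipschitz on $\ell^2$. By Lemma~\ref{lem:one} we may therefore replace $\Theta$ by $\Theta(y)$ with $y=x_Mg_M$. We may also assume $|x_M|d_M\le\log n$, since the opposite event has probability $O\{n^{-\gamma}(\log n)^{-q}\}=o(p_n)$.

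Now condition on all the $x_m$. By Lemma~\ref{lem:score}(ii), $\Theta(y)-\Theta(0)$ has mean $Z+O(n^{-1/2}\log^2n)$. Each coordinate is a sum of independent terms bounded by $Cn^{-1/2}|y(t)|$. Hoeffding's inequality bounds the probability of a fixed deviation by $C\exp(-cn/\log^2n)$, which proves \eqref{eq:expand}.

\emph{Step 2: the noise.} Near zero, $\log\E e^{\lambda s(z)}=J\lambda^2/2+O(|\lambda|^3)$. Chernoff's bound, applied on finite nets of the unit sphere, gives
\[
\Pr\{|\Theta(0)|>c\}\le n^{-\gamma c^2+o(1)}\qquad\text{for each fixed }c>0 .
\]
Thus $|\Theta(0)|\le1+\delta/2$ outside an event of probability $o(p_n)$. The event $\{|x_M|d_M>1\}$ has probability $O(n^{-\gamma})$ and is independent of $\Theta(0)$. Its intersection with $\{|\Theta(0)|>\epsilon\}$ therefore also has probability $o(p_n)$. Moreover $|Z|\le C|x_M|d_M/y_n$. Hence, for each $\epsilon<\delta/4$, outside an event of probability $o(p_n)$,
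\begin{equation}\label{eq:dich}
\text{either }\ |x_M|d_M\le1\text{ and }|\Theta|\le1+\delta,\qquad\text{or }\ |\Theta-Z|\le2\epsilon .
\end{equation}

\emph{Step 3: reading off the age and size of the shock.} For $\theta>0$, define
\[
\phi_j(\theta)=\delta^{-1/2}\int_{j\delta}^{(j+1)\delta}(\theta+v)^{-a}dv,\qquad
\Phi(\theta)=\Bigl\{\int_0^\infty(\theta+v)^{-2a}dv\Bigr\}^{1/2}.
\]
Then $|\phi(\theta)|\le\Phi(\theta)$, and $|\phi(\theta)|\to\Phi(\theta)$ as $\delta\to0$. The function $\phi_1$ is strictly log-convex, so $\phi_2(\theta)/\phi_1(\theta)=\phi_1(\theta+\delta)/\phi_1(\theta)$ is strictly increasing. Put
\[
\mathsf B_{n,\delta}=\bigl\{|\Theta|>1+\delta,\ \ \phi_1(1)|\Theta_2|>\phi_2(1)|\Theta_1|\bigr\}.
\]
A vector $\pm\lambda\phi(\theta)$ with $\lambda>0$ meets these two conditions exactly when $\theta>1$ and $\lambda|\phi(\theta)|>1+\delta$.

Let $\theta_n=M/n$ and $\lambda_n=J^{1/2}|c_bx_M/b(1)|\,n^{1/2-a}/y_n$. By Lemma~\ref{lem:one} and \eqref{eq:dich}, up to probability $o(p_n)$, each of $\mathsf A_n$ and $\mathsf B_{n,\delta}$ forces $(\theta_n,\lambda_n)$ into a region $\{\lambda(1+\theta)^{1/2-a}\ge c\}$ with $c>0$. On such a region, $p_n^{-1}$ times the law of $(\theta_n,\lambda_n)$ converges weakly to the finite measure
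\[
\Gamma(d\theta,d\lambda)=c'\lambda^{-q-1}\,d\theta\,d\lambda,\qquad\text{where }\ \Gamma\{\theta>1,\ \lambda\Phi(\theta)>1\}=1 .
\]
This follows from Assumption~\ref{ass:exact} by a Riemann sum over $m$, two exceedances being negligible.

By \eqref{eq:foot}, $Z=\pm\lambda_n\phi(\theta_n)+o(1)$ and $\xi_M/y_n=\lambda_n\Phi(\theta_n)+o(1)$, uniformly for $(\theta_n,\lambda_n)$ in compact subsets of $(0,\infty)^2$. The boundaries of the limiting sets are $\Gamma$-null, and $\epsilon$ in \eqref{eq:dich} is arbitrary. Therefore
\[
p_n^{-1}\Pr(\mathsf A_n\triangle\mathsf B_{n,\delta})\to\Gamma\{\theta>1,\ \lambda\Phi(\theta)>1,\ \lambda|\phi(\theta)|\le1+\delta\}.
\]
The limit tends to zero with $\delta$, by dominated convergence. Take $\mathsf B_n=\mathsf B_{n,\delta_n}$ with $\delta_n\to0$ slowly enough.
\end{proof}

Write $HX=\sum_{m\ge n}x_mh_m$ and $Y^\circ=w+HX$. For $y\in\ell^2$, let $Q_y$ be the law of $w+y$. By Lemma~\ref{lem:score}(ii),
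\begin{equation}\label{eq:KL}
\mathrm{KL}(Q_y\,\|\,Q_{y'})\le K|y-y'|^2/2 .
\end{equation}

\begin{lemma}[Decoupling below the threshold]\label{lem:decouple}
For each $\epsilon\in(0,1/2)$ there are events $\Omega_n\in\sigma(X,Y^\circ)$ such that $\Pr(\Omega_n\triangle\mathsf A_n^c)\le\{C\epsilon+o(1)\}p_n$ and, under $\Pr(\cdot\mid\Omega_n)$, $\rho(X,Y^\circ)\le C\epsilon^{1/2}$ for large $n$. The constant $C$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
Let $W_m=HX-x_mh_m$, and define
\[
E_0=\{|HX|\le\epsilon\},\qquad
F_m=\{|W_m|\le n^{-\eta},\ \xi_m\le(1-\epsilon)y_n\},\qquad
E_1=E_0^c\cap\bigcup_{m\ge n}F_m .
\]
Apply Lemma~\ref{lem:one} with $g_m=h_m\mathbf 1\{m\ge n\}$. Up to probability $o(p_n)$, the events $E_0\cup E_1$ and $\mathsf A_n^c$ differ only when $(1-\epsilon)y_n<\xi_m\le y_n$ for some $m\ge n$. Hence
\begin{equation}\label{eq:sym}
\Pr\{(E_0\cup E_1)\triangle\mathsf A_n^c\}\le\{C\epsilon+o(1)\}p_n .
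\end{equation}
On $E_1\cap F_m$ we have $|x_m||h_m|>\epsilon/2$ for large $n$, and $\sum_{m\ge n}\Pr(|x_m||h_m|>\epsilon/2)=O(n^{-\gamma})$. Thus $\Pr(E_1)=O(n^{-\gamma})$.

Let $\mathcal D=\{y:\Pr(E_1\mid Y^\circ=y)>\epsilon\Pr(E_0\mid Y^\circ=y)\}$. By its definition,
\begin{equation}\label{eq:D0}
\Pr(E_0,\ Y^\circ\in\mathcal D)\le\epsilon^{-1}\Pr(E_1)=O(n^{-\gamma}).
\end{equation}
We next show that
\begin{equation}\label{eq:D1}
\Pr(E_1,\ Y^\circ\in\mathcal D)=o(p_n).
\end{equation}

Fix $m\ge n$, a value of $x_m$ with $\xi_m\le(1-\epsilon)y_n$, and a number $x'$ with $|x'|\le2$. Put $y=(x_m-x')h_m$, so that $\sup_t|y(t)|\le Cn^{-1/2}y_n$. For fixed $W_m$, the log-likelihood ratio of $Q_{W_m+x_mh_m}$ to $Q_{W_m+x'h_m}$ is distributed under the former as $\sum_t\{V(w_t+y(t))-V(w_t)\}$. By Lemma~\ref{lem:score}(ii), its mean is at most $\{(1-\epsilon)^2+o(1)\}\gamma\log n$. The linear part $\sum_ty(t)s(w_t)$ is sub-Gaussian with variance proxy $O(\log n)$. The remaining terms are independent and bounded by $Ky(t)^2/2$, so Hoeffding's inequality applies to them. The sum thus exceeds $(1-\epsilon)\gamma\log n$ with probability at most $n^{-c}$, for some $c>0$ depending on $\epsilon$. Consequently
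\[
Q_{W_m+x_mh_m}(\mathcal D)\le n^{(1-\epsilon)\gamma}Q_{W_m+x'h_m}(\mathcal D)+n^{-c}.
\]

Average this inequality over an independent copy $x'$ of $z$ conditioned on $|x'|\le2$, an event of probability at least $3/4$. If also $|W_m|\le n^{-\eta}$, then $|W_m+x'h_m|\le\epsilon$ for large $n$. Without the conditioning, $W_m+x'h_m$ has the law of $HX$. Therefore
\[
\E\bigl[\mathbf 1\{|W_m|\le n^{-\eta}\}Q_{W_m+x_mh_m}(\mathcal D)\bigm|x_m\bigr]
\le\tfrac43n^{(1-\epsilon)\gamma}\Pr(E_0,\ Y^\circ\in\mathcal D)+n^{-c}.
\]
Integrate over the values of $x_m$ with $|x_m||h_m|>\epsilon/2$ and $\xi_m\le(1-\epsilon)y_n$, and sum over $m$. By \eqref{eq:D0} the result is $O\{n^{-\gamma}(n^{-\epsilon\gamma}+n^{-c})\}$, which proves \eqref{eq:D1}.

Set $\Omega_n=E_0\cup(E_1\cap\{Y^\circ\notin\mathcal D\})$. The first assertion follows from \eqref{eq:sym} and \eqref{eq:D1}. For the rest of the proof we work under $\Pr(\cdot\mid\Omega_n)$. Under this law $\Pr(E_1\mid Y^\circ)\le\epsilon$, and on $E_0$ the conditional law of $Y^\circ$ given $X$ is still $Q_{HX}$.

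Let $Q$ and $Q'$ be two such conditional laws. By \eqref{eq:KL} and Pinsker's inequality, their total variation distance is at most $K^{1/2}\epsilon$. The Cauchy--Schwarz inequality gives
\[
\Bigl(\int g\,dQ-\int g\,dQ'\Bigr)^2\le2K^{1/2}\epsilon\Bigl(\int g^2dQ+\int g^2dQ'\Bigr).
\]
Averaging over two independent copies of $X$ given $E_0$ shows that the squared maximal correlation given $E_0$ is at most $2K^{1/2}\epsilon$.

Finally, let $f(X)$ and $g(Y^\circ)$ have mean zero and variance one. Then
\[
\E(fg)=\E(fg;E_1)+\Pr(E_0)\cov(f,g\mid E_0)+\frac{\E(f;E_1)\E(g;E_1)}{\Pr(E_0)}.
\]
The first term is at most $[\E\{g^2\Pr(E_1\mid Y^\circ)\}]^{1/2}\le\epsilon^{1/2}$. The second is at most $(2K^{1/2}\epsilon)^{1/2}$, and the third is at most $2\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $r\le1/4$. By approximation of indicators, it suffices to bound $\cov(f,g)$ when $f$ and $g$ are $[0,1]$-valued $C_c^\infty$ functions of finitely many forms from $\mathcal U$ and $\mathcal V$, respectively. We may thus take both subspaces finite-dimensional. Restrict their elements to finite sets that increase to $I$. The covariances converge, while $r$ and all the $r_\nu$ increase by at most a common factor $1+o(1)$. It remains to treat finite $I$ with $r\le1/2$.

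Put $x=\mathbf z_S$ and $w=\mathbf z_{S^c}$. Every $v\in\mathcal V$ satisfies $|v_{S^c}|\ge|v|/2$. We can therefore define a matrix $H$ by $H^\top v_{S^c}=v_S$ for $v\in\mathcal V$, with $H^\top=0$ on the orthogonal complement of these vectors $v_{S^c}$. Then
\[
\|H\|\le2r,\qquad|h_\nu|\le2r_\nu,\qquad\langle v,\mathbf z\rangle=\langle v_{S^c},w+Hx\rangle .
\]
Hence $g=G(w+Hx)$, with $G$ as in Lemma~\ref{lem:key}. In the same way $f=F(x+\widetilde Hw)$, where $\widetilde H$ obeys the same bounds.

Take $\epsilon_\nu=2r_\nu$, or an arbitrarily small positive number if $r_\nu=0$. Let $\tilde g=G(w+H\tau(x))$ and $\tilde f=F(x+\widetilde H\tau(w))$. Then
\[
|\cov(f,g)-\cov(\tilde f,\tilde g)|\le3\sum_\nu\Pr(|z|>R_\nu)\le C\sum_\nu\epsilon_\nu^q\Lambda_\nu^{-q/2}.
\]
On centered functions, $L_1L^{-1}$ and $L_2L^{-1}$ are bounded self-adjoint operators whose sum is the identity. Therefore
\[
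\cov(\tilde f,\tilde g)=\E\{\tilde g\,L_1L^{-1}(\tilde f-\E\tilde f)\}+\E\{\tilde f\,L_2L^{-1}(\tilde g-\E\tilde g)\}.
\]
Apply Lemma~\ref{lem:key} to each term, exchanging the roles of $x$ and $w$ in the second. This gives $|\cov(\tilde f,\tilde g)|\le C(r+\sum_\nu\epsilon_\nu^{q+1})$. For $\epsilon_\nu=2r_\nu\in(0,1]$, both $\epsilon_\nu^{q+1}$ and $\epsilon_\nu^q\Lambda_\nu^{-q/2}$ are at most $C\omega(r_\nu)$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Index the innovations by $\nu=(i,k)$, where $k$ is the time. Let $\mathcal U$ and $\mathcal V$ be spanned by the coefficient vectors of the $e_{it}$ with $t\le0$ and with $t\ge n$, respectively. Take $S=\{(i,k):k\le n/2\}$.

An element of $\mathcal V$ has blocks $v_k=\sum_{t\ge n}A_{t-k}^\top c_t$, where $(c_t)$ is finitely supported. Parseval's identity gives $|v|\ge\sigma|c|$. For $k\le n/2$ only lags $t-k\ge n/2$ occur. The Young and Cauchy--Schwarz inequalities therefore give
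\[
|v_S|\le\Delta_1(n/2)|v|,\qquad|v_k|\le\Delta_2(n-k)|v|\quad(k\le n/2).
\]
Likewise, $|u_{S^c}|\le\Delta_1(n/2)|u|$ and $|u_k|\le\Delta_2(k)|u|$ for $u\in\mathcal U$ and $k>n/2$. Since $\omega$ is increasing, Theorem~\ref{thm:main} gives the bound. In the causal case take $S=\{(i,k):k\le0\}$, for which $u_{S^c}=0$. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Since $\Sigma$ is nonsingular, we may replace $e_t$ by $N$ independent copies of $U_t$. Theorem~\ref{thm:linear} with $A_k=b_kI_N$ gives
\begin{equation}\label{eq:upper}
\alpha_e(n)\le C\{n^{1-a}+Nn^{-\gamma}(\log n)^{-q/2}\},\qquad n\ge2 .
\end{equation}
Together with $\alpha_e(n)\le1/4$, this is the upper bound for $\alpha$.

\emph{The large-shock term.} Let $k=\min\{N,\lfloor(\log2)/p_n\rfloor\}$. Let $E$ be the event that $\mathsf A_n$ occurs in at least one of the first $k$ coordinates, and define $F$ in the same way from $\mathsf B_n$. Then $\Pr(E)\sim1-e^{-kp_n}$, and Lemma~\ref{lem:recover} gives $\Pr(E\triangle F)=o(kp_n)$. Uniformly in $N$,
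\begin{equation}\label{eq:lower}
\alpha_e(n)\ge\Pr(E)\{1-\Pr(E)\}-\Pr(E\triangle F)\ge\{1-o(1)\}\Psi(Np_n).
\end{equation}
Note that $\Psi(\mu)\asymp\min(1,\mu)$.

\emph{The Gaussian term.} In one coordinate, write $n^{-1/2}\sum_{0\le t<n}U_t=W+W'$, where $W$ collects the terms in $X$. The variable $W'$ is independent of $X$ and has bounded variance. For $m\ge n$ the coefficient of $x_m$ in $W$ has order $n^{1/2}m^{-a}$, so $\var(W)\asymp n^{2-2a}$. For $2<q'<q$, Rosenthal's inequality gives $\|W\|_{L^{q'}}\le C\|W\|_{L^2}$. H\"older's inequality then yields $\E|W|\ge cn^{1-a}$.

Fix $\lambda>0$ so small that $|\E e^{\mathrm i\lambda W'}|\ge1/2$ for all $n$. Then
\[
\cov\bigl(\operatorname{sign}W,\ e^{\mathrm i\lambda(W+W')}\bigr)=\E e^{\mathrm i\lambda W'}\,\{\mathrm i\lambda\E|W|+O(n^{2-2a})\}.
\]
The modulus of the left side is at most eight times the strong mixing coefficient of this coordinate. That coefficient, and hence $\alpha_e(n)$, is at least $cn^{1-a}$ for large $n$.

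\emph{The $\beta$-coefficient.} The future is a function of $Y^\circ$ and $(x_m)_{m<n}$, and the latter is independent of $(X,Y^\circ)$. The mutual information between the past and the future of the panel is thus at most
\[
N\,\E\,\mathrm{KL}(Q_{HX}\|Q_0)\le\frac{NK}{2}\sum_{m\ge n}|h_m|^2\le CNn^{2-2a}.
\]
Pinsker's inequality gives the upper bound.

For the lower bound, we have just seen that in one coordinate some event has probabilities $\theta$ and $\theta'$ under the joint and product laws, with $d=|\theta-\theta'|\asymp n^{1-a}$. Count its occurrences among $k=\min\{N,\lfloor c/d^2\rfloor\}$ coordinates, where $c$ is small. At the point $k^{-1/2}$, both binomial characteristic functions have modulus bounded away from zero. Their ratio is $(1+\varepsilon)^k$ with $|\varepsilon|\asymp dk^{-1/2}$. They therefore differ by at least $c'k^{1/2}d$, and so $\beta_e(n)\ge c'k^{1/2}d/2$. \qed

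\subsection{Proof of Theorem~\ref{thm:profile}}

The lower bound is \eqref{eq:lower}. For the upper bound we may assume $Np_n\le\log2$. Adjoining an independent $\sigma$-field to one side does not change $\alpha$. It thus suffices to consider events $E$ and $F$ determined by the $N$ copies of $X$ and of $Y^\circ$, respectively.

Let $G$ be the event that $\mathsf A_n$ occurs in no coordinate, and put $p_*=\Pr(G)=e^{-Np_n}+o(1)$. Given $G$, the $N$ pairs $(X,Y^\circ)$ are independent with law $\Pr(\cdot\mid\mathsf A_n^c)$. By Lemma~\ref{lem:decouple}, their joint law is within $C\epsilon+o(1)$ in total variation of the $N$-fold product of $\Pr(\cdot\mid\Omega_n)$. By \eqref{eq:tensor}, the maximal correlation under that product is at most $C\epsilon^{1/2}$. As $\epsilon$ is arbitrary, $\cov(\mathbf 1_E,\mathbf 1_F\mid G)=o(1)$ uniformly in $E$, $F$ and $N$.

Let $u,u'$ be the conditional probabilities of $E$ given $G$ and given $G^c$, and let $v,v'$ be those of $F$. Then
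\[
\cov(\mathbf 1_E,\mathbf 1_F)=(1-p_*)\cov(\mathbf 1_E,\mathbf 1_F\mid G^c)+p_*(1-p_*)(u-u')(v-v')+o(1).
\]
By the Cauchy--Schwarz inequality, the modulus is at most $\{D(u,u')D(v,v')\}^{1/2}+o(1)$, where
\[
D(u,u')=(1-p_*)u'(1-u')+p_*(1-p_*)(u-u')^2 .
\]
The function $D$ is convex in $u$ and invariant under $(u,u')\mapsto(1-u,1-u')$. Its maximum over $[0,1]^2$ is therefore attained with $u=0$. There it equals $\theta(1-\theta)$, where $\theta=(1-p_*)u'\le1-p_*$. Since $1-p_*\le1/2+o(1)$, the maximum is $\Psi(Np_n)+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

Theorem~\ref{thm:linear} applies with $A_k=A^k$ for $k\ge0$ and $\sigma=1/2$. It gives
\[
\bar\alpha_N(n)\le C(\varrho^n+N\varrho^{qn}n^{-q/2}).
\]
Since $N\varrho^{qn}=\varrho^{q(n-n_N)}(\log N)^{q/2}$, this tends to zero when $n-n_N\to\infty$.

For the converse, let $\Pi$ be the cyclic permutation matrix of order $N$, let $W$ be Haar distributed on $SO(N)$, and put $O=W\Pi W^\top$. If $N$ does not divide $k$, each entry of $O^k$ has mean zero and is a $2$-Lipschitz function of $W$. A $1$-Lipschitz function on $SO(N)$ deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$ (Gromov and Milman, 1983). By a union bound we can fix $O$ so that all entries of all these powers are at most $C(\log N/N)^{1/2}$ in modulus.

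Take $A=\varrho O$ and suppose $n-n_N\to-\infty$, so that $n<N$ for large $N$. Then
\[
O^{-n}e_0=\varrho^nz_{-n}+\zeta,\qquad\zeta=\sum_{k\ge0,\ k\ne n}\varrho^kO^{k-n}z_{-k}.
\]
Each $\zeta_i$ has bounded variance, and its coefficient on $z_{j,-k}$ is at most $C\varrho^{k/2}(\log N/N)^{1/2}$ in modulus. This includes the terms where $N$ divides $k-n$, because then $k\ge N$.

Truncate $z_{j,-k}$ at the level $\varrho^{-k/2}N^{1/2}/\log N$. The probability that any variable is altered is $O(N^{1-q/2}\log^qN)=o(1)$. The mean of $\zeta_i$ changes by $O\{N^{1/2}(N^{1/2}/\log N)^{1-q}\}=o(1)$. The truncated summands are bounded by $C(\log N)^{-1/2}$, so Bernstein's inequality gives $\max_i|\zeta_i|=O_p\{(\log N)^{1/2}\}$.

We have $(\log N)^{1/2}/(\varrho^nN^{1/q})=\varrho^{n_N-n}\to0$. Hence
\[
\varrho^{-n}N^{-1/q}\max_i|(O^{-n}e_0)_i|=N^{-1/q}\max_i|z_{i,-n}|+o_p(1).
\]
The maximum on the right has a continuous Fr\'echet limit by Assumption~\ref{ass:exact}. It is determined by $z_{-n}=e_{-n}-Ae_{-n-1}$, while the left side is determined by $e_0$. Consider the events that the two normalized maxima exceed the median of that limit. Both have probability tending to $1/2$, and their symmetric difference has probability tending to zero. Thus $\alpha_e(n)\to1/4$. \qed

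\subsection{Proof of Corollary~\ref{cor:factor}}

The bound \eqref{eq:upper} for $N$ independent copies of $U_t$ uses only the hypotheses of the corollary. Multiplication by $\Sigma^{1/2}$ cannot increase a mixing coefficient. The first assertion now follows from \eqref{eq:tensor}.

Fix $\epsilon>0$. Under the growth condition on $N$, the coefficient at lag $\lfloor\epsilon T\rfloor$ tends to zero. It bounds the covariance of the indicators from any two blocks that start more than $\ell+\epsilon T$ apart. The other pairs of blocks form a fraction at most $2\epsilon+o(1)$ of all pairs. Letting $\epsilon\to0$ completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21, 930--934.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surveys} 2, 107--144.
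\item Chang, J., Chen, X. and Wu, M. (2024). Central limit theorems for high dimensional dependent data. \emph{Bernoulli} 30, 712--742.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\item Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.
\item Feng, L., Ma, H. and Wang, Z. (2026). Testing alpha in high-dimensional conditional time-varying factor models with dependent observations. arXiv:2604.13772.
\item Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 643--660.
\item Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. \emph{Econometrica} 57, 1121--1152.
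\item Gorodetskii, V. V. (1977). On the strong mixing property for linear sequences. \emph{Theory Probab. Appl.} 22, 411--413.
\item Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105, 843--854.
\item Han, F. and Wu, W. B. (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.
\item Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74, 349--409.
\item Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 461--476.
\item Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
\item Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.
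\item Ma, H., Feng, L., Wang, Z. and Bao, J. (2024). Testing alpha in high dimensional linear factor pricing models with dependent observations. arXiv:2401.14052.
\item Ma, S., Lan, W., Su, L. and Tsai, C.-L. (2020). Testing alphas in conditional time-varying factor models with high-dimensional assets. \emph{J. Bus. Econom. Statist.} 38, 214--227.
\item Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. \emph{J. Financial Econometrics} 22, 407--460.
\item Peyre, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.
\item Pham, T. D. and Tran, L. T. (1985). Some mixing properties of time series models. \emph{Stochastic Process. Appl.} 19, 297--303.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
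\item Polyanskiy, Y. and Wu, Y. (2016). Dissipation of information in channels with input constraints. \emph{IEEE Trans. Inform. Theory} 62, 35--55.
\item Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Ann. Statist.} 51, 846--877.
\item Withers, C. S. (1981). Conditions for linear processes to be strong-mixing. \emph{Z. Wahrsch. verw. Gebiete} 57, 477--480.
\item Yin, J. (2019). A note on mixing in high dimensional time series. arXiv:1911.10648.
\end{list}

\end{document}
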